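\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Weyl Law for the Cost of Solving the Helmholtz Equation\\ via the Wave Equation in Generic Cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the wave equation must be run to solve the Dirichlet Helmholtz problem at high frequency $\omega$ in a generic smooth cavity in $d\ge2$ dimensions. If the cavity has volume $V$, measured in wavelengths, the threshold is $2V$ periods for $d=2$ and $\pi V$ periods for $d=3$. At any fixed factor above it, a time filter gives an exponentially small error for every source, unless the frequency is extremely close to a resonance. With a fraction $\theta<1$ of this time, filters of gain $e^{O(\omega^d)}$ succeed in at most a fraction $\theta+o(1)$ of the gaps between resonances. This lower bound assumes that the source excites almost all modes above the tolerance and that the resonances are mildly separated. We verify the separation for almost every wave speed in a smooth random family. The bound applies to the WaveHoltz iteration accelerated by conjugate gradients. Under the same assumptions and at polynomial tolerances, GMRES needs polynomially many iterations in most gaps with any polynomially well-conditioned preconditioner that is analytic in frequency discs of fixed radius.
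\end{abstract}

\section{Introduction}
Waves in a closed cavity do not escape. They reflect from the walls and form standing modes, whose frequencies crowd together as the frequency grows. This property is essential to concert halls and microwave resonators, and it also makes them hard to simulate. We consider the Helmholtz problem
\begin{equation}\label{helm}
\nabla\cdot(c^2(x)\nabla u)+\omega^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
in a bounded domain $\Omega\subset\R^d$, $d\ge2$.

It is attractive to solve (\ref{helm}) by running the wave equation, since explicit wave solvers are parallel and need little memory. In a cavity the transient never decays, so it has to be filtered out. The WaveHoltz iteration of Appel\"o, Garcia and Runborg \cite{AGR} does this one period at a time and leads to a positive definite system. From the mean spacing of the resonances they estimated that the conjugate gradient (CG) method needs about $\omega^d$ iterations. Their experiments gave smaller exponents, $1.55$ in two dimensions and $2.57$ in three, and they proposed better filters and preconditioners as future work.

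Later analyses by Stolk \cite{Stolk} and by Rotem, Runborg and Appel\"o \cite{RRA} bound the cost from above in terms of the distance to the spectrum. Appel\"o, Henshaw and Peng \cite{AHP} reduce the iteration count by storing many eigenvectors. These works leave open how much simulation is actually necessary. A condition number cannot settle this, because a Krylov method adapts to the individual eigenvalues and to the source.

We show that the answer is governed by a Weyl law. Let $|B^k|$ be the volume of the unit ball in $\R^k$, and put
\begin{equation}\label{P}
\boxed{\;P(\omega)=|B^{d-1}|\int_\Omega\Big(\frac{\omega}{2\pi c(x)}\Big)^d\,dx.\;}
\end{equation}
The integral is the volume of the cavity measured in wavelengths. Our results, all in exact arithmetic, are as follows.
\begin{enumerate}
\item For $\theta>1$, one run of $\theta P(\omega)$ periods gives the solution with error $e^{-c_\theta\omega^d}$. This holds in every smooth cavity, for every source, and at every large frequency at distance at least $e^{-\sqrt\omega}$ from the resonances (Theorem~\ref{main}(a)).
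\item For $\theta<1$, time filters of $\theta P$ periods and gain $e^{O(\omega^d)}$ succeed in at most a fraction $\theta+o(1)$ of the gaps between resonances (Theorem~\ref{main}(b)). Here the resonances must be mildly separated and the source must excite almost all modes above the tolerance. Under these assumptions the exponent $d$ for CG accelerated WaveHoltz cannot be lowered (Corollary~\ref{cg}).
\item Under the same assumptions, suppose that a preconditioner is analytic in frequency discs of radius $a$, and that the preconditioned operator, its inverse and the reciprocal of the tolerance are polynomially bounded. Then GMRES needs at least a constant times $(a\omega^{d-1}/\log\omega)^{1/2}$ iterations to succeed in half of the gaps (Corollary~\ref{precor}). The preconditioner need not be normal or commute with the differential operator.
\end{enumerate}
The separation assumption holds in every smooth domain for almost every wave speed in a smooth random family (Proposition~\ref{generic}).

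Our potential theory adapts, from polynomials to functions of exponential type, the constrained equilibrium problem of Rakhmanov \cite{Rak} and Dragnev and Saff \cite{DS}. Kuijlaars \cite{Kui} and Beckermann and Kuijlaars \cite{BK} used that problem to describe the convergence of Ritz values and of CG, and theirs is the closest earlier work in method. It gives exponential rates. To decide whether a moderate tolerance can be reached for a given source, we add a counting argument, Lemma~\ref{count}: accurate solutions at frequencies in different gaps are linearly independent. The comparison of a local dimension with a number of points goes back to Landau \cite{Lan}. Among other results on the difficulty of (\ref{helm}), Engquist and Zhao \cite{EZ} give lower bounds on the rank of the Green's function, and Marchand, Galkowski, Spence and Spence \cite{MGSS} give conditional upper bounds for GMRES under trapping.

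Section~2 establishes the threshold and applies it to WaveHoltz. Section~3 treats preconditioners, Section~4 gives examples that satisfy the assumptions, and Section~5 summarizes. Three technical proofs are placed in appendices.

\section{The Threshold for Time Domain Helmholtz Solvers}
Let $\Omega$ be smooth and let $c$ be smooth and positive on $\overline\Omega$. We also allow boxes with constant $c$. Denote by $L$ the Dirichlet operator $-\nabla\cdot(c^2\nabla)$ and by $(\lambda_j^2,\phi_j)$ its real orthonormal eigenmodes, with $0<\lambda_1\le\lambda_2\le\dots$. We write $f=\sum f_j\phi_j\neq0$, so that $u=(\omega^2-L)^{-1}f$. Unmarked norms are those of $L^2$. The $\lambda_j$ are the \emph{resonances}, and a \emph{gap} is the open interval between two consecutive distinct resonances.

We use Weyl's law with its remainder \cite[Section 17.5]{Hor}, which is elementary for boxes:
\begin{equation}\label{weyl}
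\#\{j:\lambda_j\le\lambda\}=\frac{\rho}{d}\lambda^d+O(\lambda^{d-1}),\qquad
\rho=\frac{d\,|B^d|}{(2\pi)^d}\int_\Omega c^{-d}\,dx .
\end{equation}
Thus the measure with mass $\omega^{-d}$ at each point $\pm\lambda_j/\omega$ converges vaguely to $\sigma(dx)=\rho|x|^{d-1}dx$ as $\omega\to\infty$. Put
\[
W_k=\int_0^1\frac{x^k\,dx}{\sqrt{1-x^2}},\qquad t_*=2\rho W_{d-1},\qquad T_*(\omega)=t_*\omega^{d-1}.
\]
Both $2d|B^d|W_{d-1}$ and $2\pi|B^{d-1}|$ equal the area of the unit sphere in $\R^{d+1}$. Hence the time $T_*(\omega)$ is exactly $P(\omega)$ periods of length $2\pi/\omega$.

We call $\omega$ \emph{admissible} if $|\omega-\lambda_j|\ge e^{-\sqrt\omega}$ for all $j$. The other frequencies form a set of finite Lebesgue measure. The following estimate is used several times.

\begin{lemma}\label{logs}
Fix $R\ge1$ and $0<r\le1/2$. For large $\omega$ and all $|x|\le R\omega$,
\[
\sum\log\frac{\omega}{|\xi-x|}\le C_R\,r\log(1/r)\,\omega^d,
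\]
where the sum is over the points $\xi=\pm\lambda_j$ with $e^{-\sqrt\omega}\le|\xi-x|\le r\omega$.
\end{lemma}
\begin{proof}
By (\ref{weyl}), each unit interval in this range contains $O(\omega^{d-1})$ of the points. Those with $|\xi-x|\le1$ contribute $O(\omega^{d-1/2})$. The others contribute at most $C_R\omega^{d-1}\sum_{1\le n\le r\omega}\log(\omega/n)$.
\end{proof}

\subsection{Filters and the Main Theorem}
A \emph{filter of duration $T$} is an even entire function $G$ of exponential type at most $T$ that is bounded on $\R$. Its \emph{gain} is $\sup_\R|G|$, and its \emph{output} is
\[
v=G(\sqrt L)f=\sum_jG(\lambda_j)f_j\phi_j .
\]
A wave solve over time $t$ multiplies the modal coefficients of the data and the forcing by $\cos(t\lambda)$, by $\sin(t\lambda)/\lambda$, or by time integrals of these. Consider any computation that starts from $f$ and uses only wave solves, weighted time integrals of the displacement, and linear combinations. Its result is the output of a filter whose duration is at most the total simulated time. The scalar coefficients may depend on $\Omega$, $c$, $f$ and $\omega$ in any way. So WaveHoltz with any time filter and any Krylov acceleration is included.

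A filter of duration $T$ and gain $\Gamma$ satisfies $|G(z)|\le\Gamma e^{T|\Im z|}$, and $|G'|\le T\Gamma$ on $\R$; see \cite{Boas}. It follows that if $F$ is a filter of duration $T$ with $F(\omega)=1$, then
\begin{equation}\label{FG}
G(\lambda)=\frac{1-F(\lambda)}{\omega^2-\lambda^2}
\end{equation}
is a filter of duration $T$ and gain at most $(T/\omega)\sup_\R|F|$. Its output has residual $F(\sqrt L)f$ and error $F(\sqrt L)u$.

We say that $v$ is \emph{$\eps$-accurate} at a nonresonant frequency $\omega$ if at least one of the following holds:
\begin{equation}\label{acc}
\|f-(\omega^2-L)v\|\le\eps\|f\|,\qquad \omega^2\|u-v\|\le\eps\|f\| .
\end{equation}

The lower bounds concern a band $[\omega,2\omega]$ of frequencies $\nu$. The source $f$ and the tolerance $\eps\in(0,1)$ may depend on $\omega$, but they are fixed within the band. We need two assumptions.
\begin{itemize}
\item[(G)] $\lambda_{j+1}-\lambda_j\ge\exp(-\lambda_j^{1/3})$ for all large $j$.
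\item[(S)] For every $R$, all but $o(\omega^d)$ of the modes with $\lambda_j\le R\omega$ satisfy $|f_j|\ge2\eps\|f\|$.
\end{itemize}
Under (G), all but a vanishing proportion of each gap is admissible. For the typical sources in Section~4, (S) holds whenever $\eps=o(\omega^{-d/2})$.

\begin{theorem}\label{main}
\emph{(a)} Let $\theta>1$. There are $c_\theta,C>0$ with the following property. For every large admissible $\omega$ there is a filter of duration $\theta T_*(\omega)$ and gain at most $e^{C\omega^d}$ whose output satisfies both inequalities in (\ref{acc}) with $\eps=e^{-c_\theta\omega^d}$, for every $f$.

\emph{(b)} Let $0<\theta<1$ and $C_0>0$, and assume (G) and (S). Call a nonresonant $\nu\in[\omega,2\omega]$ solvable if some filter of duration $\theta T_*(\nu)$ and gain at most $e^{C_0\nu^d}$ has an $\eps$-accurate output at $\nu$. Among the gaps that meet $[\omega,2\omega]$, the fraction containing a solvable frequency is at most $\theta+o(1)$ as $\omega\to\infty$.
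\end{theorem}

Thus, under the assumptions of (b) and with $C_0$ large, the threshold is the same for all tolerances with $\log(1/\eps)=o(\omega^d)$.

\begin{remark}
Part (b) needs assumptions of this kind. A source consisting of one mode is trivial, so some condition like (S) is required. If $\sum|f_j|^2e^{s\lambda_j}<\infty$ for some $s>0$, the wave $\cos(t\sqrt L)f$ is analytic in $t$. The snapshots of an arbitrarily short run then have $u$ in their closed span, so some bound on the gain is also required. The bound $e^{C_0\nu^d}$ is generous enough to include CG, as shown in Section~\ref{seccg}.
\end{remark}

\subsection{Filters Above the Threshold}
We prove part (a) by truncating the Laplace transform of a Blaschke product, in the manner of Faber polynomials. Let $\ell>1$ be a constant to be chosen, and put
\[
T=\theta T_*(\omega),\qquad y(\lambda)=\sqrt{\ell^2\omega^2-\lambda^2},\qquad y_j=y(\lambda_j).
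\]
Define $\cB$ and the exponentially decaying function $k$ by
\[
\cB(y)=\prod_{\lambda_j<\ell\omega}\frac{y-y_j}{y+y_j}=1+\int_0^\infty k(t)e^{-ty}\,dt .
\]
On the imaginary axis $|\cB-1|\le\min(2,2Y/|y|)$, where $Y=\sum_{\lambda_j<\ell\omega} y_j=O(\omega^{d+1})$. Plancherel's theorem gives $\|k\|^2\le3Y$. Hence $Q:=4(1+\sqrt T\|k\|)=O(\omega^d)$.

The function
\[
\Phi(\lambda)=2\cosh(Ty)+2\int_0^Tk(t)\cosh((T-t)y)\,dt,\qquad y=y(\lambda),
\]
is even and entire in $\lambda$, of type at most $T$. If $y$ is imaginary or $0\le y\le1/T$, then $|\Phi|\le Q$. If $y\ge1/T$, then
\[
|\Phi-e^{Ty}\cB(y)|=\Big|e^{-Ty}+\int_0^\infty\operatorname{sign}(T-t)\,k(t)e^{-|T-t|y}\,dt\Big|\le1+\frac{\|k\|}{\sqrt y}\le Q .
\]
Consequently
\begin{equation}\label{Phi}
|\Phi(\lambda_j)|\le Q\ \text{ for all }j,\qquad \sup_\R|\Phi|\le e^{T\ell\omega}+Q .
\end{equation}

It remains to show that $\Phi(\omega)$ is exponentially large. We have $y(\omega)=\eta\omega$ with $\eta=\sqrt{\ell^2-1}$. The modulus of the $j$th factor of $\cB(\eta\omega)$ is $|\lambda_j^2-\omega^2|/(\eta\omega+y_j)^2$. Its logarithm is singular only at $\lambda_j=\omega$, and Lemma~\ref{logs} controls that singularity. So (\ref{weyl}) and the substitution $s=\sqrt{\ell^2-x^2}$ give, as $\omega\to\infty$ through admissible values,
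\[
-\omega^{-d}\log|\cB(\eta\omega)|\to J:=\rho\int_0^\ell\log\Big|\frac{s+\eta}{s-\eta}\Big|\,(\ell^2-s^2)^{(d-2)/2}\,s\,ds .
\]
The function $\xi\log|(\xi+1)/(\xi-1)|-2$ is integrable on $(0,\infty)$. Applying this with $\xi=s/\eta$, we find that as $\ell\downarrow1$,
\[
\frac J\eta\to2\rho\int_0^1(1-s^2)^{(d-2)/2}\,ds=t_* .
\]
Since $\theta>1$, we can fix $\ell$ so that $c_\theta:=(\theta t_*\eta-J)/3>0$. As $Ty(\omega)=\theta t_*\eta\,\omega^d$, we obtain $|\Phi(\omega)|\ge Qe^{2c_\theta\omega^d}$ for large admissible $\omega$.

Now take $F=\Phi/\Phi(\omega)$ in (\ref{FG}). By (\ref{Phi}) the gain is $e^{O(\omega^d)}$ and the residual is at most $e^{-2c_\theta\omega^d}\|f\|$. The error bound follows from $\|(\omega^2-L)^{-1}\|\le e^{\sqrt\omega}/\omega$. This proves Theorem~\ref{main}(a).

\begin{remark}
This filter is $O(\lambda^{-2})$ on $\R$. By the Paley--Wiener theorem its output is a weighted integral $\int_0^Tg(t)w(t)\,dt$ of the single run $w(t)=\cos(t\sqrt L)f$. Minimizing the residual over the weight $g$ does at least as well and requires no knowledge of the spectrum.
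\end{remark}

\subsection{Counting Gaps}
In this subsection $L$ may be any nonnegative self-adjoint operator with discrete spectrum, for example a matrix. Let $I=[\omega,\omega']$ with $\omega'\le4\omega/3$. Let $X$ be a set of indices such that the $\lambda_j$, $j\in X$, are distinct points of $I$ and $|f_j|\ge2\eps\|f\|$. These points cut $I$ into \emph{cells}.

\begin{lemma}\label{count}
Let $\mathcal Y\subset\mathbb C^X$ be a subspace of dimension $D$. Consider the nonresonant $\nu\in I$ that have an $\eps$-accurate $v$ for which the vector $(\langle v,\phi_j\rangle/f_j)_{j\in X}$ is at Euclidean distance less than $1/(2\omega^2)$ from $\mathcal Y$. These frequencies meet at most $D+1$ cells.
\end{lemma}
\begin{proof}
Otherwise we can choose $n=D+1$ such frequencies $\nu_1<\dots<\nu_n$, with approximations $v_i$, in different cells, none of which is the leftmost. Relabel the modes so that $\lambda_i$ is the left endpoint of the cell of $\nu_i$. With $\mu_i=\lambda_i^2$ and $x_i=\nu_i^2$,
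\[
\mu_1<x_1<\mu_2<\dots<\mu_n<x_n,\qquad x_n-\mu_1\le\omega^2 .
\]
Let $Z_{ij}=\langle v_i,\phi_j\rangle/f_j$ and $E_{ij}=(x_i-\mu_j)Z_{ij}-1$ for $1\le i,j\le n$. Since $|x_i-\mu_j|\le\nu_i^2$, either inequality in (\ref{acc}) gives
\begin{equation}\label{rows}
\sum_j|E_{ij}|^2\le\tfrac14\quad\text{for every }i .
\end{equation}

We now use L\"owner's scaling of an interlaced Cauchy matrix (see \cite{GE}). By interlacing there are $a_j,b_i>0$ such that
\[
R(z)=\prod_i\frac{z-x_i}{z-\mu_i}=1-\sum_j\frac{a_j^2}{z-\mu_j},\qquad\frac1{R(z)}=1+\sum_i\frac{b_i^2}{z-x_i}.
\]
Expansion at infinity gives $\sum a_j^2=\sum b_i^2=\sum(x_i-\mu_i)\le\omega^2$. The identities $R(x_i)=0$ and $R'(x_i)=b_i^{-2}$ show that the matrix $O_{ij}=b_ia_j/(x_i-\mu_j)$ is orthogonal. Moreover
\[
b_iZ_{ij}a_j=O_{ij}+O_{ij}E_{ij}.
\]
By (\ref{rows}) and the Cauchy--Schwarz inequality, for any vector $\xi$,
\[
\sum_i\Big|\sum_jO_{ij}E_{ij}\xi_j\Big|^2\le\frac14\sum_{i,j}O_{ij}^2|\xi_j|^2=\frac14|\xi|^2 .
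\]
So the smallest singular value of $(b_iZ_{ij}a_j)$ is at least $1/2$.

On the other hand, we can change each row of $Z$ by less than $1/(2\omega^2)$ and obtain a matrix of rank at most $D<n$. This changes $(b_iZ_{ij}a_j)$, in Frobenius norm, by less than $(\sum b_i^2)^{1/2}\max_ja_j/(2\omega^2)\le1/2$. That is a contradiction.
\end{proof}

\subsection{Filters Below the Threshold}
To apply Lemma~\ref{count} we must bound the dimension that short filters span on a band. The gain bound alone is too weak for this. However, an accurate filter is bounded at most resonances, and below the threshold this forces it to be much smaller than $e^{C_0\omega^d}$ on the band. The next two lemmas are proved in Appendices~\ref{appA} and~\ref{appB}.

\begin{lemma}\label{major}
Assume (G) and let $0<\theta<\ell^{d-1}<1$. For a sequence $\omega\to\infty$, let $G_\omega$ be filters of duration $\theta T_*(\omega)$ and gain at most $e^{C_0\omega^d}$. Suppose that for each $R$ we have $|G_\omega(\lambda_j)|\le1$ for all but $o(\omega^d)$ of the modes with $\lambda_j\le R\omega$. Then, uniformly on bounded subsets of $\{\Re z\ge\ell\}$,
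\[
|G_\omega(\omega z)|\le\exp\big(\omega^d(\pi\theta\rho\,|\Im z|+o(1))\big).
\]
\end{lemma}

\begin{lemma}\label{sample}
Let $I$ be a compact interval, $0<s<s'$ and $r\ge\pi/s'$. There is a space of functions on $I$, of dimension at most $(|I|+4r)s'/\pi+1$, with the following property. Every entire function $G$ that satisfies $|G(z)|\le\Gamma e^{s|\Im z|}$ for $\operatorname{dist}(\Re z,I)\le2r$, $|\Im z|\le r$, is uniformly on $I$ within
\[
C(1+|I|/r)\,\Gamma e^{-(s'-s)r/2}
\]
of this space. The constant $C$ is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Choose $h\le1/3$ so that $2$ is an integer power of $1+h$ and $\theta_1=\theta(1+h)^{d-1}<1$. Split $[\omega,2\omega]$ into bands $I=[\omega_1,(1+h)\omega_1]$. The filters used at the solvable frequencies in $I$ have duration $\theta_1T_*(\omega_1)$ and gain at most $\exp(2^dC_0\omega_1^d)$.

Let $G$ be such a filter, accurate at $\nu\in I$. If $|f_j|\ge2\eps\|f\|$ and $|\lambda_j-\nu|\ge1$, either inequality in (\ref{acc}) gives $|G(\lambda_j)|\le1$ for large $\omega$. By (S) and (\ref{weyl}), Lemma~\ref{major} therefore applies, with $\theta_1$ and $\omega_1$ in place of $\theta$ and $\omega$. It applies to every choice of one such filter for each $\omega$, so its conclusion holds uniformly over all of them.

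Fix $0<r<(1-\ell)/2$. Apply Lemma~\ref{sample} to $z\mapsto G(\omega_1z)$ on $[1,1+h]$, with
\[
s=\pi\theta_1\rho\,\omega_1^d,\qquad s'=(1+r)s,\qquad \Gamma=e^{o(\omega^d)}.
\]
On $I$, all these filters are then exponentially close to one space of dimension
\[
D\le(h+4r)(1+r)\,\theta_1\rho\,\omega_1^d+1 .
\]
Let $X$ consist of the modes with $\lambda_j\in I$ and $|f_j|\ge2\eps\|f\|$. For the output $v$ of $G$ we have $\langle v,\phi_j\rangle/f_j=G(\lambda_j)$, and $X$ has only $O(\omega^d)$ elements. So Lemma~\ref{count} applies for large $\omega$, and the solvable frequencies in $I$ meet at most $D+1$ cells. By (S), they meet at most $D+o(\omega^d)$ gaps.

By (G) and (\ref{weyl}), $I$ contains at least $(1-o(1))h\rho\,\omega_1^d$ gaps. Summing over the bands, the upper limit of the fraction in the theorem is at most $(1+4r/h)(1+r)\theta_1$. Now let $r\to0$ and then $h\to0$.
\end{proof}

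\subsection{The Accelerated WaveHoltz Iteration}\label{seccg}
At frequency $\nu$, the WaveHoltz system of \cite{AGR} is $\cA v=b$, where $b=\cA u$ is obtained from one forced wave solve and
\[
\cA=I-\beta(\sqrt L),\qquad\beta(\lambda)=\frac\nu\pi\int_0^{2\pi/\nu}\Big(\cos\nu t-\frac14\Big)\cos\lambda t\,dt .
\]
Write $\delta=(\lambda-\nu)/\nu$ for $\lambda\ge0$. By \cite[Lemma 2.1]{AGR}, we have $\beta(\nu)=1$, $0\le\beta\le1-\delta^2/2$ when $|\delta|\le1/2$, and $|\beta|\le1/2$ otherwise. Let $n(\nu)$ be the first index at which CG, started from zero, produces an $\eps$-accurate iterate.

\begin{corollary}\label{cg}
For every $f$ and every large admissible $\nu$,
\[
n(\nu)\le C\big(\nu^d+\log(1/\eps)\big).
\]
Assume (G) and (S), and let $0<\theta<1$. Then in all but a fraction $\theta+o(1)$ of the gaps that meet $[\omega,2\omega]$, we have $n(\nu)>\theta P(\nu)$ at every admissible $\nu\in[\omega,2\omega]$.
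\end{corollary}
\begin{proof}
The eigenvalues $\alpha_j=1-\beta(\lambda_j)$ of $\cA$ lie in $(0,3/2]$. Only $M=O(\nu^d)$ of them are below $1/2$, and Lemma~\ref{logs} with $r=1/2$ gives
\[
E:=\prod_{\alpha_j<1/2}\alpha_j^{-1}\le e^{C\nu^d}.
\]

For the upper bound we use the usual outlier argument \cite{AL}. The polynomial $(1-x)^k\prod_{\alpha_j<1/2}(1-x/\alpha_j)$ is bounded by $2^{-k}(3/2)^ME$ on the spectrum of $\cA$. CG is optimal in the $\cA$-norm, the condition number of $\cA$ is at most $3E$, and $\|u\|\le e^{\sqrt\nu}\|f\|/\nu$. So after $M+k$ steps $\nu^2\|u-v\|\le2^{-k}e^{C\nu^d}\|f\|$, which gives the first claim.

After $n$ steps the error is $p(\cA)u$, where $p(0)=1$ and the zeros of $p$ are the Ritz values. By the min-max principle, the $k$th smallest Ritz value is at least the $k$th smallest $\alpha_j$ if $k\le M$, and at least $1/2$ otherwise. Hence $|p|\le3^nE$ on $[0,3/2]$. The iterate is therefore the output of (\ref{FG}) with $F=p(1-\beta)$. This filter has a duration of $n$ periods, and its gain is $e^{O(\nu^d)}$ if $n\le\theta P(\nu)$. Theorem~\ref{main}(b) completes the proof.
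\end{proof}

\section{Preconditioned Iterations}
A preconditioner built from subdomain or grid operations is not a function of $L$, so Theorem~\ref{main} does not apply to it. Lemma~\ref{count} still applies if the preconditioner varies analytically with the frequency.

As in that lemma, $L$ may be a discretization. Let $\mathcal H$ be a Banach space of functions with $\|\cdot\|\le\|\cdot\|_{\mathcal H}$. Let $0<a\le\omega/2$ and $\kappa\ge1$. Suppose that operators $\cA(z)$ on $\mathcal H$ and vectors $b(z)\in\mathcal H$ are analytic for $|z-\omega|<a$, with
\begin{equation}\label{tame}
\|\cA(z)\|_{\mathcal H\to\mathcal H}\le\kappa,\qquad\omega^2\|b(z)\|_{\mathcal H}\le\kappa\|f\| .
\end{equation}
The main example is $\cA(z)=M(z)(z^2-L)$ and $b(z)=M(z)f$ for a preconditioner $M(z)$.

By an \emph{$n$-step Krylov iterate} at $\nu$ we mean a vector $q(\cA(\nu))b(\nu)$, where $p(x)=1-xq(x)$ has degree at most $n$ and no zeros in $|x|<1/\kappa$. The polynomial may depend on $\nu$ in any way.

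If $\mathcal H$ is a Hilbert space and $\|\cA(\nu)^{-1}\|\le\kappa$, the GMRES iterates from a zero initial guess are of this form. To see this, let $x_0$ be a zero of the residual polynomial. The residual is $y-\cA y/x_0$ for a nonzero $y$ in the Krylov space, and it is orthogonal to $\cA y$. Thus $|x_0|\ge\|\cA y\|_{\mathcal H}/\|y\|_{\mathcal H}\ge1/\kappa$. Restarted GMRES is covered too, since its residual polynomial is a product of such polynomials.

\begin{theorem}\label{pre}
Assume (\ref{tame}) and let $n\ge1$. Divide $I=[\omega,\omega+a/2]$ into cells as in Lemma~\ref{count}. The frequencies in $I$ at which some $n$-step Krylov iterate is $\eps$-accurate meet at most
\[
1+n\,\big\lceil n\log_2(1+\kappa^2)+\log_2(4/\eps)\big\rceil
\]
cells.
\end{theorem}
\begin{proof}
Let $K$ be the integer in the ceiling brackets. The functions $y_k(z)=\cA(z)^kb(z)$, $0\le k<n$, are analytic and bounded by $\kappa^{k+1}\|f\|/\omega^2$. Their first $K$ Taylor coefficients at $\omega$ span a space of dimension at most $nK$. By Cauchy's estimates, $y_k(\nu)$ is within $2^{1-K}\kappa^{k+1}\|f\|/\omega^2$ of this space for every $\nu\in I$.

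The condition on the zeros of $p$ gives $|q_k|\le\binom n{k+1}\kappa^{k+1}$ for the coefficients of $q$. So every iterate is within
\[
2^{1-K}(1+\kappa^2)^n\frac{\|f\|}{\omega^2}\le\frac{\eps\|f\|}{2\omega^2}
\]
of the same space. Dividing the modal coefficients by $f_j$, $j\in X$, turns this into a distance of at most $1/(4\omega^2)$. Lemma~\ref{count} gives the result.
\end{proof}

\begin{corollary}\label{precor}
Let $L$ be as in Section~2, and assume (G), (S) and $\eps\ge\omega^{-C}$. Suppose that (\ref{tame}) holds on the disc of radius $a\le\omega/2$ around each point of $[\omega,2\omega]$, with $\kappa\le\omega^C$. If a fixed positive fraction of the gaps meeting $[\omega,2\omega]$ contain a frequency of this band with an $\eps$-accurate $n$-step Krylov iterate, $n\ge1$, then for large $\omega$
\[
n\ge c_1\Big(\frac{a\,\omega^{d-1}}{\log\omega}\Big)^{1/2},
\]
with $c_1>0$ independent of $\omega$ and $a$.
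\end{corollary}
\begin{proof}
Cover the band by $O(\omega/a)$ intervals of length $a/2$, and let $X$ contain all modes with $|f_j|\ge2\eps\|f\|$ in each. By Theorem~\ref{pre} and (S), at most $C(\omega/a)n^2\log\omega+o(\omega^d)$ gaps contain such a frequency. The total number of gaps is of order $\omega^d$.
\end{proof}

\begin{remark}
Suppose that $M(z)$ is assembled, in a bounded number of stages, from polynomially bounded frequency independent maps and from inverses of analytic auxiliary operators $A_k(z)$. Suppose also that
\[
\|A_k(z)-A_k(\omega)\|\le C|z-\omega|/\omega,\qquad\|A_k(\omega)^{-1}\|\le C\omega\tau,\qquad \tau\ge1/\omega .
\]
A Neumann series then gives analyticity with $a$ of order $1/\tau$. In the frequency weighted energy norm, $\tau=O(1)$ is the usual stability bound for nontrapping subdomain problems with absorbing boundaries. A Schwarz or sweeping preconditioner of this kind, if polynomially well conditioned, therefore needs at least of order $\omega^{(d-1)/2}/\sqrt{\log\omega}$ iterations in most gaps. Direct solvers and eigenvector deflation have poles at the resonances and are not covered.
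\end{remark}

\section{Examples}
We now give cavities and sources that satisfy (G) and (S).

\subsection{Boxes}
Let $c=1$ in a box with sides $s_1,\dots,s_d$, where the numbers $s_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$. The eigenvalues $\pi^2\sum n_i^2/s_i^2$ are simple. Liouville's inequality bounds their differences from below by a power of $1/\lambda_j$, so (G) holds.

Take the source $f=\exp(-\omega^2|x-x^0|^2)$, a narrow Gaussian like those in \cite{AGR}, at an interior point with every $x^0_i/s_i$ irrational. Then $\|f\|\asymp\omega^{-d/2}$ and, up to an exponentially small term,
\[
f_j=(\pi/\omega^2)^{d/2}\,e^{-\lambda_j^2/(4\omega^2)}\,\phi_j(x^0).
\]
Each sequence $(n\,x^0_i/s_i)_{n\ge1}$ is equidistributed modulo one. Hence the asymptotic proportion of modes with $|\phi_j(x^0)|<\eta$ tends to zero with $\eta$. So (S) holds for every $\eps=o(\omega^{-d/2})$.

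\subsection{Smooth Cavities}
In any cavity, (S) holds for $\eps=o(\omega^{-d/2})$ if $f_j=g_je^{-\lambda_j^2/\omega^2}$ with $|g_j|$ bounded above and below. Condition (G) is a quantitative form of generic simplicity of the spectrum, whose qualitative form is due to Uhlenbeck \cite{Uhl}. Related level spacing estimates for random Schr\"odinger operators are in \cite{DE}. The version we need is proved in Appendix~\ref{appC}.

\begin{proposition}\label{generic}
Let $\Omega$ be smooth and let $c_0$ be smooth and positive on $\overline\Omega$. Let $e_1,e_2,\dots$ be the real trigonometric basis of a cube containing $\overline\Omega$ in its interior, ordered by frequency and normalized by $\sup|e_k|=1$. Put
\[
c^2=c_0^2+\alpha\sum_{k\ge1}t_k\,e^{-\log^2k}\,e_k,
\]
where the $t_k$ are independent and uniform on $[-1,1]$, and $\alpha>0$ is so small that always $c^2\ge c_0^2/2$. Then almost surely $\lambda_{j+1}-\lambda_j\ge\exp(-C\log^2j)$ for all large $j$. In particular (G) holds.
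\end{proposition}

\section{Summary and Future Work}
For cavities satisfying (G) and sources satisfying (S), the time needed to solve the Helmholtz equation by filters of gain $e^{O(\omega^d)}$ has the sharp threshold (\ref{P}). CG accelerated WaveHoltz attains its order, so within this class better filters can improve the constant but not the exponent. In particular, exponents below $d$, such as those measured in \cite{AGR}, cannot persist at high frequency under these assumptions. Polynomially well-conditioned preconditioners that are analytic in discs of fixed radius cannot give a bounded iteration count either.

Several questions remain open. The lower bounds count gaps and do not weight them by length. A statement in Lebesgue measure, or an improvement of the fraction $\theta$ to $o(1)$, seems to require finer information on the resonances than (\ref{weyl}) and (G). Theorem~\ref{main} concerns the continuous problem in exact arithmetic, and its optimal filter has a very large gain, so rounding errors may raise the constant. Finally, we do not know whether the square root in Corollary~\ref{precor} can be removed for practical preconditioners.

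\appendix
\section{Proof of Lemma~\ref{major}}\label{appA}
\emph{The comparison function.} For $s>0$ let $m_s(z)=\Re\sqrt{s^2-z^2}\ge0$. This function is continuous and subharmonic. Its Riesz measure $(2\pi)^{-1}\Delta m_s$ lies on the real set $|x|>s$ and has density $|x|/(\pi\sqrt{x^2-s^2})$.

Write $z=x+iy$ and $z^2-s^2=(p+iq)^2$. Then $m_s=|q|$, $pq=xy$ and $p^2-q^2=x^2-y^2-s^2$. If $q^2<y^2$, then $p^2<x^2$, which contradicts $pq=xy$. Hence $q^2\ge y^2$ and $p^2\ge x^2-s^2$, that is,
\begin{equation}\label{ms}
m_s(z)\ge|y|,\qquad\text{and}\qquad m_s(z)\le\frac{|x|\,|y|}{\sqrt{x^2-s^2}}\quad\text{for }|x|>s .
\end{equation}

Following the representation of equilibrium potentials in \cite{BR}, put $\vartheta=\theta\ell^{1-d}<1$ and
\[
U_0(z)=\vartheta\int_0^\ell(d-1)t_*s^{d-2}\,m_s(z)\,ds .
\]
Its Riesz density is
\[
\frac\vartheta\pi\int_0^{\min(\ell,|x|)}(d-1)t_*s^{d-2}\frac{|x|}{\sqrt{x^2-s^2}}\,ds .
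\]
By Wallis' identity $(d-1)W_{d-1}W_{d-2}=\pi/2$, this equals $\vartheta\rho|x|^{d-1}$ for $|x|\le\ell$. For $|x|\ge\ell$ it decreases in $|x|$, so it is at most $\theta\rho$. Thus the Riesz measure of $U_0$ is at most $\vartheta\sigma$, and (\ref{ms}) gives
\begin{equation}\label{U0}
U_0(z)\ge\theta t_*|y|,\qquad\text{and}\qquad U_0(z)\le\pi\theta\rho|y|\quad\text{for }|x|\ge\ell .
\end{equation}

Let $\Psi(z)=\int_{-1}^1\log|z-x|\,\sigma(dx)+\text{const}$, with the constant chosen so that $\Psi\ge0$. Fix $0<\eta<1-\vartheta$ and put $U=U_0+\eta\Psi$. Then $U$ is nonnegative and continuous. Its Riesz measure lies on $\R$ and is at most $\vartheta'\sigma$, where $\vartheta'=\vartheta+\eta<1$. We claim that
\[
\limsup_{\omega\to\infty}A_\omega\le0,\qquad A_\omega:=\sup_{z\in\mathbb C}\big(\omega^{-d}\log|G_\omega(\omega z)|-U(z)\big).
\]
The lemma follows from this claim and (\ref{U0}) on letting $\eta\to0$.

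\medskip\emph{Proof of the claim.} Suppose that $A_\omega\ge A>0$ along a subsequence. By the gain bound and (\ref{U0}), the function in the supremum is at most $C_0-\eta\Psi(z)$, which tends to $-\infty$ at infinity. It is also subharmonic off $\R$. So the supremum is attained at a real point $x_\omega$ in a fixed bounded set, and we may assume that $x_\omega\to x_0$.

Let $\mathcal D$ be the open disc of radius $r\le1/4$ about $x_\omega$, and put
\[
J=\int\log_+\frac{r}{|x-x_0|}\,\sigma(dx),\qquad 0<J\le Cr .
\]
Let $H$ be analytic in $\mathcal D$ with $\Re H=U$ on $\partial\mathcal D$. Then $\Re H\ge U\ge0$ in $\mathcal D$. The Poisson--Jensen formula gives $\Re H(x_\omega)-U(x_\omega)\le\vartheta'J+o(1)$. Hence the function $g(z)=G_\omega(\omega z)\exp(-\omega^d(H(z)+A_\omega))$ satisfies
\begin{equation}\label{glow}
|g|\le1\ \text{ in }\mathcal D,\qquad|g(x_\omega)|\ge e^{-(\vartheta'J+o(1))\omega^d}.
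\end{equation}

Let $\Xi$ be the set of points $\pm\lambda_j/\omega$ in $\mathcal D$ for which $|G_\omega(\lambda_j)|\le1$ and $j$ is large enough for (G) to hold. On $\Xi$ we have $|g|\le e^{-A\omega^d}$. Also $x_\omega\notin\Xi$, because $|G_\omega(\omega x_\omega)|>1$. Define the Blaschke product
\[
\cB(z)=\prod_{\xi\in\Xi}\frac{r(z-\xi)}{r^2-(\xi-x_\omega)(z-x_\omega)} .
\]
Only $o(\omega^d)$ points were left out of $\Xi$. So (\ref{weyl}), applied to truncations of the logarithm, gives $|\cB(x_\omega)|\le e^{-(J-o(1))\omega^d}$. By (G), the points of $\omega\Xi$ are at least $e^{-\sqrt\omega}$ apart for large $\omega$. Lemma~\ref{logs} then gives, for $\xi\in\Xi$,
\[
|\cB'(\xi)|\ge\frac1r\prod_{\xi'\ne\xi}|\xi-\xi'|\ge\frac1r\,e^{-Cr\log(1/r)\,\omega^d}.
\]

Integrate $g(z)/(\cB(z)(z-x_\omega))$ over circles approaching $\partial\mathcal D$, on which $|\cB|\to1$. The residue theorem and the bound $|\cB(x_\omega)|\le|x_\omega-\xi|/r$ give
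\[
|g(x_\omega)|\le|\cB(x_\omega)|\Big(1+\sum_{\xi\in\Xi}\frac{|g(\xi)|}{|\cB'(\xi)|\,|x_\omega-\xi|}\Big)
\le e^{-(J-o(1))\omega^d}+|\Xi|\,e^{-(A-Cr\log(1/r))\omega^d}.
\]
Choose $r$ so small that $A-Cr\log(1/r)>J$. Since $|\Xi|=O(\omega^d)$ and $\vartheta'<1$, this contradicts (\ref{glow}). \qed

\section{Proof of Lemma~\ref{sample}}\label{appB}
We use sampling with a Gaussian multiplier, as in \cite{SS}. Put $\alpha=(s'-s)/(2r)$. Let $\mathcal C$ be a rectangle around $I$ with horizontal sides on $\Im z=\pm r$. Place its vertical sides at odd multiples of $\pi/(2s')$, at distances between $r$ and $2r$ from $I$. For $x\in I$ the residue theorem gives
\[
G(x)-\sum_kG(x_k)\,\frac{\sin s'(x-x_k)}{s'(x-x_k)}\,e^{-\alpha(x-x_k)^2}
=\frac{\sin s'x}{2\pi i}\oint_{\mathcal C}\frac{G(z)\,e^{-\alpha(z-x)^2}}{(z-x)\sin s'z}\,dz ,
\]
where the sum is over the points $x_k=k\pi/s'$ inside $\mathcal C$. There are at most $(|I|+4r)s'/\pi+1$ of them. The functions that multiply $G(x_k)$ do not depend on $G$, and they span the required space.

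On $\mathcal C$ we have $|z-x|\ge r$ and $|\sin s'z|\ge e^{s'|y|}/4$, where $y=\Im z$. So the integrand is at most
\[
\frac{4\Gamma}{r}\exp\big(-(s'-s)|y|+\alpha y^2-\alpha(\Re z-x)^2\big).
\]
On both the horizontal and the vertical sides the exponent is at most $-(s'-s)r/2$. The length of $\mathcal C$ is at most $2|I|+12r$, which gives the estimate. \qed

\section{Proof of Proposition~\ref{generic}}\label{appC}
All the coefficients $c^2$ lie in a bounded subset of $C^m(\overline\Omega)$ for every $m$. Write $E_i=\lambda_i^2$ and fix a large $j$. By elliptic regularity, $E_i$ and $\|\phi_i\|_{C^4}$ are at most $j^C$ for $i\le j+1$. Here and below, $C$ does not depend on $j$ or on the $t_k$.

\medskip\emph{Some parameter affects the pair $\phi_j,\phi_{j+1}$.} Put $\psi=\phi_j+i\phi_{j+1}$ and $Q=\sum_l(\partial_l\psi)^2$. Let $x_0\in\Omega$ be a maximum point of $|\psi|$. Then $|L\psi(x_0)|\ge E_1|\psi(x_0)|\ge1/C$.

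For the next estimate we may multiply $\psi$ by a unimodular constant so that $\psi(x_0)>0$. Then $\nabla\Re\psi(x_0)=0$, so $|\nabla\psi|^2=|Q|$ at $x_0$. Let $H$ be the Hessian of $\psi$ at $x_0$, and suppose that $q=\|Q\|_{C^2}\le1$. The identity
\[
\nabla^2Q(x_0)=2H^2+2\sum_l\partial_l\psi\,\nabla^2\partial_l\psi
\]
gives $\|H^2\|\le j^Cq^{1/2}$. Since $|\operatorname{tr}H|\le d\|H^2\|^{1/2}$, we get $|L\psi(x_0)|\le j^Cq^{1/4}$. Therefore $q\ge j^{-C}$ in all cases.

Interpolation with $\|Q\|_{C^3}\le j^C$ gives $\|Q\|\ge j^{-C}$. The extension of $Q$ by zero has norm at most $j^C$ in the periodic space $H^{1/4}$ of the cube. So half of its $L^2$ mass lies in the first $j^C$ Fourier modes, and $|\int_\Omega Qe_k|\ge j^{-C}$ for some $k\le j^C$. Put
\[
V_{il}=\alpha e^{-\log^2k}\int_\Omega e_k\,\nabla\phi_i\cdot\nabla\phi_l\,dx .
\]
Then $\alpha e^{-\log^2k}\int_\Omega Qe_k=V_{jj}-V_{j+1,j+1}+2iV_{j,j+1}$. With $\zeta=\exp(-C\log^2j)$, we conclude that for some $k\le j^C$
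\begin{equation}\label{alt}
|V_{jj}-V_{j+1,j+1}|\ge\zeta\qquad\text{or}\qquad|V_{j,j+1}|\ge\zeta .
\end{equation}

\medskip\emph{Variation of one parameter.} Let $g=E_{j+1}-E_j$ and $\delta>0$. Let $\mathcal E_k$ be the closed event that $g\le\delta$ and that (\ref{alt}) holds for this $k$ and some choice of orthonormal eigenfunctions. Fix all parameters except $t=t_k$.

The quadratic form of $L$ is affine in $t$. So the eigenvalues and eigenfunctions can be arranged in analytic branches \cite[Chapter VII]{Kato}. Since $|E'|\le CE$ on each branch, only finitely many branches are relevant. Outside a finite set of $t$, those that meet are identical, and so $V$ is a multiple of the identity on each relevant eigenspace. At such $t$, (\ref{alt}) forces $g>0$. With $S_m=E_1+\dots+E_m$, first and second order perturbation theory give
\[
g'=V_{j+1,j+1}-V_{jj},\qquad
-S_j''=2\sum_{i\le j<l}\frac{V_{il}^2}{E_l-E_i}\ge\frac{2V_{j,j+1}^2}{g}.
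\]
Each $S_m$ is a minimum of affine functions of $t$, hence concave, and $|S_m'|\le j^C$ for $m\le j+1$. Since $g=S_{j+1}-2S_j+S_{j-1}$, both $S_j'$ and $g'$ have total variation at most $N=j^C$.

Where $g\le\delta$ and the second alternative in (\ref{alt}) holds, we have $-S_j''\ge2\zeta^2/\delta$. This set has measure at most $N\delta/\zeta^2$.

For the first alternative, cut $[-1,1]$ into at most $1+2N/\zeta$ intervals inside which $g'$ varies by at most $\zeta/2$. If such an interval contains a point with $|g'|\ge\zeta$, then $g$ is monotone on it with $|g'|\ge\zeta/2$. So $0\le g\le\delta$ on a part of it of measure at most $2\delta/\zeta$.

By Fubini's theorem, $\mathcal E_k$ has probability at most $j^C\delta/\zeta^2$. The events $\mathcal E_k$, $k\le j^C$, cover $\{g\le\delta\}$, so that event obeys a bound of the same form. Taking $\delta=\zeta^2j^{-C-2}$ makes these probabilities summable in $j$. The Borel--Cantelli lemma and $\lambda_{j+1}-\lambda_j=g/(\lambda_j+\lambda_{j+1})$ complete the proof. \qed

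\end{document}
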